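# Subadditivity of the spectrum in a Lanczos method for transport by potential flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L=M-N$ be a convection–diffusion operator on a bounded region with Dirichlet conditions, split into its symmetric and skew-symmetric parts. The Lanczos method of Concus, Golub and Widlund is governed by the eigenvalues $\pm i/\kappa_j$ of $M^{-1}N$. For an incompressible flow which is the diffusion tensor times a gradient, and nonnegative absorption, it is shown that $\kappa_{j+\ell}\le\kappa_j+\kappa_\ell$ in any dimension. It follows that, for such problems and in exact arithmetic, every method based on the same Krylov subspaces needs in the worst case at least $(8\Lambda\log(1/\varepsilon)/\pi)^{1/2}-1$ steps to reduce the error by a factor $\varepsilon$, where $\Lambda=1/\kappa_1$. This order in $\Lambda$ is attained on an interval. A constant flow yields a universal inequality, $\sqrt{\lambda_{j+\ell}}\le\sqrt{\lambda_j}+\sqrt{\lambda_\ell}$, for the Dirichlet eigenvalues of the Laplacian on any bounded open set. For incompressible flows without a potential the first case, $\kappa_2\le2\kappa_1$, is established.

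## 1. Introduction

This paper examines the spectrum which governs the Lanczos method of Concus and Golub [7] and Widlund [18] when the method is applied to

$$Lu\equiv-\nabla\cdot(G\nabla u)+b\cdot\nabla u+cu=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega. \tag{1.1}$$

Here $\Omega$ is any bounded open set in $\mathbb R^d$, and the coefficients are real, bounded and measurable. Unless otherwise stated, we assume that $G$ is symmetric and uniformly positive definite, that $c\ge0$, and that $b$ is not identically zero and satisfies $\nabla\cdot b=0$ in the sense of distributions. We speak of a *potential flow* if, in addition,

$$b=G\nabla\phi \tag{1.2}$$

for a real, single-valued, locally Lipschitz function $\phi$. A constant $b$ with $G=I$ is the simplest example.

We write $L=M-N$ with $M=-\nabla\cdot G\nabla+c$ and $N=-b\cdot\nabla$. The operator

$$K=M^{-1}N$$

is compact and skew-symmetric on $H_0^1(\Omega)$ with the inner product $(u,v)_M=(u,Mv)$. We denote its nonzero eigenvalues, repeated according to multiplicity, by

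$$\pm i/\kappa_j,\qquad 0<\kappa_1\le\kappa_2\le\cdots,$$

and its norm by $\Lambda=1/\kappa_1$.

A comparison with Chebyshev polynomials gives a number of steps proportional to $\Lambda$. Widlund improved this estimate by spending $2\ell$ steps on the outermost eigenvalues, after which $\Lambda$ is replaced by $1/\kappa_{\ell+1}$. In experiments with constant flows he observed iteration counts growing like $\Lambda^{0.60}$ on an interval and $\Lambda^{0.69}$ on a square. The gain would be much greater if a few eigenvalues stood far apart from the rest. We ask whether some region, or some choice of coefficients, can produce such a spectrum.

For potential flows the answer is no. In § 2 we prove that

$$\kappa_{j+\ell}\le\kappa_j+\kappa_\ell,\qquad j,\ell\ge1. \tag{1.3}$$

Equality holds for all $j$ and $\ell$ for a constant flow on an interval, with $G=1$ and $c=0$. In § 3 we deduce that, for a potential flow, the worst-case number of steps is at least of the order $\Lambda^{1/2}$, as it is on the interval.

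The inequality has a consequence in which no transport term appears. If $\lambda_1\le\lambda_2\le\cdots$ are the Dirichlet eigenvalues of $-\Delta$ on $\Omega$, then

$$\sqrt{\lambda_{j+\ell}}\le\sqrt{\lambda_j}+\sqrt{\lambda_\ell}. \tag{1.4}$$

This is shown in § 4, together with versions for nonnegative potentials, magnetic fields, subsets of a cylinder and hyperbolic space. In § 5 we prove that $\kappa_2\le2\kappa_1$ without the assumption (1.2), and we give a form of (1.3) for centered differences and a constant flow. We do not know whether all of (1.3) holds without (1.2).

Earlier estimates of the spectrum of $K$ have mainly been upper bounds, used to prove superlinear convergence; see Axelsson and Karátson [4] and Francesconi, Karátson, Lados and Rowlett [9]. These authors use an inequality equivalent, up to a constant, to (2.3) below, and [9] compares the resulting bound with the explicit spectrum on a square. The exponential substitution which we combine with that inequality is classical in the theory of planetary waves; see Longuet-Higgins [14]. The method is compared with its minimal residual counterpart by Higgins, Reed and Szyld [12], and deflation of the outer eigenvalues is studied by Spillane and Szyld [16]. Lower bounds for the conjugate gradient method with specially constructed power law spectra are given by Velikanov and Yarotsky [17].

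Universal inequalities for the $\lambda_j$ begin with Payne, Pólya and Weinberger [15] and are surveyed by Ashbaugh [1]. We have not found (1.4) in this literature. For one-dimensional operators with a nonnegative potential, Ashbaugh and Benguria [2] proved that $\lambda_j/\lambda_\ell\le\lceil j/\ell\rceil^2$. This follows from the version of (1.4) in § 4, which holds in every dimension.

Harrell and Hermi [11] showed that $\lambda_{k+1}\le(1+4/d)(k/j)^{2/d}\lambda_j$ for $k\ge j$, even with $\lambda_j$ replaced by the mean of the first $j$ eigenvalues. In the plane this gives $\lambda_{2j}\le(6-3/j)\lambda_j$, whereas (1.4) gives $\lambda_{2j}\le4\lambda_j$. Their doubling constant is the smaller one when $d\ge3$, and sharper results are known for the lowest indices [1], [3]. Unlike their bound, (1.4) gives a ratio $\lambda_{j+\ell}/\lambda_j$ tending to one as $j\to\infty$ with $\ell$ fixed. Chen, Zheng and Yang [6] used exponential trial functions to bound $\lambda_{j+1}-\lambda_j$, with the leading term $4(\lambda_1\lambda_j/d)^{1/2}$. The case $\ell=1$ of (1.4) gives $2(\lambda_1\lambda_j)^{1/2}+\lambda_1$, which has a smaller leading term for $d\le3$.

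## 2. Derivation of the inequality

We work with complex-valued functions in $H_0^1(\Omega)$ and introduce the forms

$$
\begin{aligned}
m(u,v)&=\int (G\nabla u\cdot\nabla\bar v+cu\bar v),\\
n(u,v)&=-i\int(b\cdot\nabla u)\,\bar v,\\
g(u,v)&=\int(G^{-1}b\cdot b)\,u\bar v .
\end{aligned}\tag{2.1}
$$

We abbreviate $m(u,u)$ to $m[u]$, and similarly for the other forms. The form $m$ is the $M$-inner product. The form $n$ is Hermitian because $\nabla\cdot b=0$. The form $g$ is nonnegative, of infinite rank, and compact by Rellich's theorem. Since $c\ge0$, the Schwarz inequality gives

$$|n(u,v)|^2\le m[u]\,g[v]. \tag{2.2}$$

The self-adjoint operator $T=iK$ satisfies $m(Tu,v)=n(u,v)$. By (2.2),

$$m[Tu]=|n(Tu,u)|\le m[Tu]^{1/2}g[u]^{1/2},$$

and therefore

$$m[Tu]\le g[u]. \tag{2.3}$$

For real $\alpha$ and $\gamma$ we define

$$q_{\alpha,\gamma}=m-(\alpha+\gamma)\,n+\alpha\gamma\,g .$$

Let $\kappa,\kappa'>0$, and let $W$ be spanned by the eigenvectors of $T$ whose eigenvalues $\tau$ satisfy $\tau\le-1/\kappa$ or $\tau\ge1/\kappa'$. For each such eigenvalue $(1+\kappa\tau)(1-\kappa'\tau)\le0$. By (2.3) we find, for $u\in W$,

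$$
\begin{aligned}
q_{-\kappa,\kappa'}[u]&\le m[u]-(\kappa'-\kappa)\,m(Tu,u)-\kappa\kappa'\,m[Tu]\\
&=m\big((I+\kappa T)(I-\kappa'T)u,u\big)\le0 .
\end{aligned}\tag{2.4}
$$

We now assume (1.2). Since $\nabla\phi$ is bounded, multiplication by $e^{it\phi}$ is an invertible map of $H_0^1(\Omega)$ onto itself for every real $t$. It leaves $g$ unchanged, and differentiation gives

$$m[e^{it\phi}u]=m[u]+2t\,n[u]+t^2g[u],\qquad n[e^{it\phi}u]=n[u]+t\,g[u].$$

Hence

$$q_{\alpha,\gamma}[e^{it\phi}u]=q_{\alpha-t,\gamma-t}[u]. \tag{2.5}$$

The largest dimension of a subspace on which $q_{\alpha,\gamma}\le0$ therefore depends only on $\gamma-\alpha$. We denote it by $J(\gamma-\alpha)$.

For $\kappa>0$ we can evaluate $J(\kappa)$ by the minimax principle from any of the three forms

$$q_{0,\kappa}=m-\kappa n,\qquad q_{-\kappa,0}=m+\kappa n,\qquad q_{-\kappa/2,\kappa/2}=m-\tfrac14\kappa^2g .$$

The first shows that $J(\kappa)$ is the number of eigenvalues of $T$ in $[1/\kappa,\infty)$, that is, the number of $\kappa_j\le\kappa$. The second shows that it is also the number of eigenvalues of $T$ in $(-\infty,-1/\kappa]$. The third shows that

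$$\kappa_j=2\sqrt{\lambda_j}, \tag{2.6}$$

where $\lambda_j$ is the $j$th eigenvalue of the problem $m(u,v)=\lambda g(u,v)$. In particular, there are infinitely many $\kappa_j$.

The space $W$ thus has dimension $J(\kappa)+J(\kappa')$. By (2.4), this dimension is at most $J(\kappa+\kappa')$. Choosing $\kappa=\kappa_j$ and $\kappa'=\kappa_\ell$, we obtain our main result.

**Theorem 1.** *Under the assumptions of § 1, including (1.2),*

$$J(\kappa+\kappa')\ge J(\kappa)+J(\kappa'),\qquad \kappa,\kappa'>0 .$$

*Consequently $\kappa_{j+\ell}\le\kappa_j+\kappa_\ell$, and every interval $(s,s+\kappa_\ell]$ with $s\ge0$ contains at least $\ell$ of the numbers $\kappa_j$.*

For $L=-\partial_x^2+A\partial_x$ on $(0,1)$ with $A>0$, formula (2.6) gives $\kappa_j=2\pi j/A$. Equality then holds throughout (1.3).

Incompressibility cannot be dispensed with. Consider the operator

$$-\partial_x^2u+[\partial_x(au)+a\partial_xu]/2$$

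of [18] on $(0,1)$, with Dirichlet conditions at both ends. Formula (2.5) still holds, with $\phi'=a$ and $n[u]=\operatorname{Im}\int au'\bar u$. The numbers $\kappa_j^2/4$ are therefore the eigenvalues of $-w''=\lambda a^2w$. Let $a$ be smooth and supported within a distance $\delta$ of $1/2$, with $\int a^2=1$. Then $\lambda_1$ remains bounded as $\delta\to0$. However $\lambda_2\ge1/\delta$, because $\int a^2|w|^2\le\delta\int|w'|^2$ whenever $w(1/2)=0$.

The sign of $c$ is also essential. For $L=-\partial_x^2+\partial_x-\pi^2+\delta$ on $(0,1)$, the symmetric part is positive definite, but $\kappa_1=2\sqrt\delta$ while $\kappa_2>2\sqrt3\,\pi$.

## 3. Results on convergence

We consider the operator equation (1.1) in exact arithmetic, with the initial guess zero. The $k$th iterate lies in the space $S^{(k)}$ spanned by

$$v^{(0)},\ Kv^{(0)},\ \dots,\ K^{k-1}v^{(0)},\qquad v^{(0)}=M^{-1}f=(I-K)u .$$

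The error of any element of $S^{(k)}$ has the form $Q(K)u$, up to sign, where $Q$ is a real polynomial of degree at most $k$ with $Q(1)=1$.

To each pair $\pm i/\kappa_j$ there belongs a real invariant plane of $K$, and these planes can be taken mutually $M$-orthogonal. On the $j$th plane, $Q(K)$ multiplies the norm by $|Q(i/\kappa_j)|$. Let $Z_r$ be the sum of the first $r$ planes. We allow the method free use of $Z_r$, as in an ideal deflation.

**Theorem 2.** *Under the assumptions of Theorem 1, let $k\ge1$ and $r\ge0$ be integers. There is a real $f\ne0$ such that every $z\in S^{(k)}+Z_r$ satisfies*

$$\|z-u\|_M\ge e^{-\pi R}\,\|u\|_M,\qquad R=\frac{(k+1)^2+4rk}{8\Lambda}. \tag{3.1}$$

The proof is by interpolation at suitable eigenvalues, as is usual for results of this kind; cf. Greenbaum [10]. We will construct finitely many weights $w_j\ge0$, with $j>r$, such that

$$|Q(1)|\le\sum_jw_j\,|Q(i/\kappa_j)|,\qquad w\equiv\sum_jw_j\le e^{\pi R}, \tag{3.2}$$

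for all real $Q$ of degree at most $k$.

Suppose that this has been done. Let $z_j$ be a real unit vector in the $j$th plane, and put $u=\sum(w_j/w)^{1/2}z_j$ and $f=Lu$. Then $\|u\|_M=1$ and $S^{(k)}$ is $M$-orthogonal to $Z_r$, so a component in $Z_r$ can only increase the error. If $Q(1)=1$, the Schwarz inequality and (3.2) give

$$\|Q(K)u\|_M^2=\sum\frac{w_j}{w}|Q(i/\kappa_j)|^2\ge\Big(\sum\frac{w_j}{w}|Q(i/\kappa_j)|\Big)^2\ge w^{-2},$$

which proves (3.1).

To construct the weights we treat the odd and even parts of $Q$ separately. On the imaginary axis, each part is bounded in modulus by $|Q|$. For the odd part we let $p=\lceil k/2\rceil$ and $\nu_j=j-\frac12$. For the even part we let $p=\lfloor k/2\rfloor$ and $\nu_j=j$. In both cases

$$\nu_1+\dots+\nu_p\le(k+1)^2/8,\qquad \nu_p\le k/2 .$$

We select $s_1>\dots>s_p$ from among $\kappa_{r+1},\kappa_{r+2},\dots$. We begin with $s_p=\kappa_{r+1}$, which is at most $(r+1)/\Lambda$ by (1.3). By Theorem 1, every closed interval of length $1/\Lambda$ on the positive axis contains one of the $\kappa_j$. We can therefore choose $s_{p-1},\dots,s_1$ successively so that

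$$\nu_{j+1}s_{j+1}\le\nu_js_j\le\nu_{j+1}s_{j+1}+\nu_j/\Lambda .$$

Summing the right inequalities gives $s_j\le R/\nu_j$. The left inequalities give

$$|1-s_\ell^2/s_j^2|\ge|1-\nu_j^2/\nu_\ell^2|,\qquad \ell\ne j .$$

It follows that

$$\Pi_j\equiv\prod_{\substack{\ell=1\\ \ell\ne j}}^{p}\frac{1+s_\ell^2}{|1-s_\ell^2/s_j^2|}\ \le\ \prod_{\substack{\ell=1\\ \ell\ne j}}^{\infty}\frac{1+R^2/\nu_\ell^2}{|1-\nu_j^2/\nu_\ell^2|}, \tag{3.3}$$

since the added factors exceed one.

The odd part has the form $xP(-x^2)$ with $\deg P\le p-1$. By Lagrange interpolation of $P$ at the nodes $s_j^{-2}$, its value at $x=1$ is a combination of its values at the points $i/s_j$, with coefficients of modulus $s_j\Pi_j$. The product formula for the cosine shows that the denominators on the right of (3.3) have the product $\pi\nu_j/2$. The numerators have the product $\cosh(\pi R)/(1+R^2/\nu_j^2)$. Therefore

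$$\sum_{j=1}^p s_j\Pi_j\le\frac{2R\cosh\pi R}{\pi}\sum_{j=1}^\infty\frac1{\nu_j^2+R^2}=\sinh\pi R .$$

The even part has the form $P(-x^2)$ with $\deg P\le p$, and we interpolate at $0$ as well as at the nodes $s_j^{-2}$. The coefficients now have the moduli $\prod(1+s_\ell^2)$ and $s_j^2\Pi_j$. By the product formula for the sine, the denominators on the right of (3.3) have the product $1/2$. The sum of the moduli is therefore strictly less than

$$\frac{\sinh\pi R}{\pi R}\Big(1+\sum_{j=1}^\infty\frac{2R^2}{j^2+R^2}\Big)=\cosh\pi R .$$

By continuity, the inequality persists when the node $0$ is replaced by $\kappa_j^{-2}$ for a sufficiently large $j$. Adding the two estimates gives (3.2) and completes the proof.

Take $r=0$. If $k$ steps are to reduce the error by a factor $\varepsilon<1$ for every $f$, then

$$k\ge\Big(\frac{8\Lambda}{\pi}\log\frac1\varepsilon\Big)^{1/2}-1 . \tag{3.4}$$

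This applies to any method whose iterates lie in $S^{(k)}$.

The order in $\Lambda$ is attained on the interval, where $\kappa_j=j/\Lambda$. Eisenstat [8] showed that for even $k$ the error $e^{(k)}$ of the Lanczos method has the least $M$-norm among the vectors $Q(K)e^{(0)}$, with $Q$ even, of degree at most $k$, and $Q(1)=1$. For $k=4\ell$ we use the polynomial of [18],

$$Q(x)=\frac{T_{2\ell}(i\kappa_{\ell+1}x)}{T_{2\ell}(i\kappa_{\ell+1})}\prod_{j=1}^{\ell}\frac{1+\kappa_j^2x^2}{1+\kappa_j^2},$$

where $T_{2\ell}$ is the Chebyshev polynomial. The product vanishes at the first $\ell$ pairs of eigenvalues and has modulus at most one at the others. Hence

$$\|e^{(k)}\|_M\le\Big(\cosh\Big(2\ell\,\sinh^{-1}\frac{\ell+1}{\Lambda}\Big)\Big)^{-1}\|e^{(0)}\|_M .$$

For fixed $\varepsilon$ and $\Lambda\to\infty$, it follows that $(1+o(1))(8\Lambda\log(2/\varepsilon))^{1/2}$ steps suffice. For small $\varepsilon$ this exceeds (3.4) by a factor close to $\sqrt\pi$. In this sense no potential flow is substantially easier than the one-dimensional model problem with the same $\Lambda$.

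## 4. Results for self-adjoint operators

The argument of § 2 used only the following facts:

- $m$ is the inner product of a Hilbert space;
- $g$ is nonnegative, compact and of infinite rank;
- $n$ is Hermitian and satisfies (2.2);
- (2.5) holds for a family of invertible linear maps.

By (2.6), its conclusion is that the square roots of the eigenvalues of $m$ relative to $g$ are subadditive.

**Theorem 3.** *The inequality $\sqrt{\lambda_{j+\ell}}\le\sqrt{\lambda_j}+\sqrt{\lambda_\ell}$ holds for all $j,\ell\ge1$ when the $\lambda_j$ are the Dirichlet eigenvalues of any of the following operators:*

(a) *$(-i\nabla-\mathcal A)^2+c$ on a bounded open set in $\mathbb R^d$, where $\mathcal A$ and $c$ are real, bounded and measurable and $c\ge0$;*

(b) *$-\Delta-\nu$ on a bounded open subset of a cylinder $\mathbb R\times\omega$, where $\omega\subset\mathbb R^{d-1}$ is bounded and open and $\nu$ is its lowest Dirichlet eigenvalue;*

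(c) *$-\Delta-(d-1)^2/4$ on a bounded open set in the hyperbolic space of dimension $d$ and curvature $-1$.*

In each case the quadratic form of the operator can be written as

$$m[u]=\|Pu\|^2+V[u],$$

where $\|\cdot\|$ is the $L^2$-norm, $P=-i\partial_1-\mathcal A_1$, and $V$ is a nonnegative form which is unchanged when $u$ is multiplied by $e^{itx_1}$. We take $\mathcal A_1=0$ in (b) and (c).

In (a), $V$ collects the other components of the magnetic gradient and the potential. In (b), $V[u]=\|\nabla'u\|^2-\nu\|u\|^2$, where $\nabla'$ is the gradient in the variables of $\omega$. In (c), we use horospherical coordinates, with the metric $dx_1^2+e^{-2x_1}|dx'|^2$, and write the function as $e^{(d-1)x_1/2}u$. The measure then becomes Lebesgue measure and $V[u]=\int e^{2x_1}|\nabla'u|^2$.

In all three cases $m$ is equivalent to the usual inner product of $H_0^1$. We put $n(u,v)=(Pu,v)$ and $g(u,v)=(u,v)$. The form $n$ is Hermitian because of the Dirichlet condition, (2.2) is the Schwarz inequality, and (2.5) holds with $\phi=x_1$. This proves the theorem.

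Inequality (1.4) is case (a) with $\mathcal A=0$ and $c=0$. It implies that every interval $(s,s+\sqrt{\lambda_\ell}\,]$ with $s\ge0$ contains at least $\ell$ frequencies of the membrane. We do not claim that (1.4) is sharp for $d\ge2$. Its refinement (b) is sharp in every dimension. Indeed, if $\omega$ is connected and $\Omega=(0,a)\times\omega$, then any prescribed number of the lowest eigenvalues in (b) equal $(\pi j/a)^2$ once $a$ is large enough.

## 5. Other flows and difference equations

We first drop the assumption (1.2). Formula (2.5) is no longer available, and we use the square of an eigenfunction as a trial function instead. Squares of eigenfunctions have been used in a related way for closed Ricci-flat manifolds by Bonifacio and Hinterbichler [5].

**Theorem 4.** *Under the assumptions of § 1, but without (1.2), $\kappa_2\le2\kappa_1$.*

Since $b\ne0$, we have $K\neq0$. Put $\kappa=\kappa_1$ and choose $u$ with

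$$m(u,v)=\kappa\,n(u,v)\quad\text{for all }v,\qquad m[u]=1. \tag{5.1}$$

The function $u$ is bounded. To see this, take $v=(1-t/|u|)_+u$ in (5.1), take real parts, and absorb the first order term. This gives

$$\int_{|u|>t}\big|\nabla|u|\big|^2\le C\int_{|u|>t}|u|^2,\qquad t>0,$$

with $C$ independent of $t$, and De Giorgi's iteration applies; see [13, Chap. II, § 5]. The functions $u^2$, $\rho=|u|^2$ and $\rho u$ therefore belong to $H_0^1(\Omega)$.

By the chain rule, $n(u^2,v)=2n(u,\bar uv)$ for $v=u$ and $v=u^2$. Together with (5.1), this gives

$$m(u^2,u)=\kappa\,n(u^2,u)=2m(u,\rho)$$

and

$$\kappa\,n[u^2]=2\operatorname{Re}m(u,\rho u)=\int\big(2\rho\,G\nabla u\cdot\nabla\bar u+G\nabla\rho\cdot\nabla\rho+2c\rho^2\big).$$

We also have $m[u^2]=\int(4\rho\,G\nabla u\cdot\nabla\bar u+c\rho^2)$. The form $q=m-2\kappa n$ therefore satisfies

$$q[u]=-1,\qquad q(u^2,u)=-2m(u,\rho),\qquad q[u^2]=-2m[\rho]-\int c\rho^2 .$$

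The functions $u$ and $\bar u$ are $m$-orthonormal, since they belong to the eigenvalues $\pm1/\kappa$ of $T$. As $\rho$ is real, Bessel's inequality gives $2|m(u,\rho)|^2\le m[\rho]$. Hence

$$|q(u^2,u)|^2\le q[u]\,q[u^2],$$

and $q\le0$ on the span of $u$ and $u^2$. This span has dimension two. Otherwise $u$ would take at most two values, so that $\nabla u=0$ almost everywhere and $u=0$. By the minimax principle, $T$ has at least two eigenvalues in $[1/(2\kappa),\infty)$, which proves the theorem. The interval shows that the constant 2 is best possible.

Finally, we consider the centered difference approximation of $-\Delta+\partial_1$, with Dirichlet conditions, on an arbitrary finite subset of the mesh $h\mathbb Z^d$. This includes the constant coefficient experiments on the square in [18], since a constant factor in the transport term only rescales the $\kappa_j$. We show that

$$\kappa_{j+\ell}\le\frac{\kappa_j+\kappa_\ell}{1-h^2\kappa_j\kappa_\ell/4}\qquad\text{whenever}\quad h^2\kappa_j\kappa_\ell<4 . \tag{5.2}$$

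Extend mesh functions by zero. Let $D$ and $E$ be the forward difference and the forward average in $x_1$, and let $V[u]$ be the part of the energy which comes from the other directions. Then

$$m[u]=\|Du\|^2+V[u],\qquad n(u,v)=-i(Du,Ev).$$

Inequality (2.2) holds with $g[u]=\|Eu\|^2+h^2V[u]/4$. Since $K$ is real, the spectrum of $T$ is symmetric, and (2.4) shows that $q_{-\kappa_j,\kappa_\ell}\le0$ on a space of dimension at least $j+\ell$.

Write $h\kappa_j/2=\tan\theta$ and $h\kappa_\ell/2=\tan\theta'$, so that $\theta+\theta'<\pi/2$. The right-hand side of (5.2) is then $\kappa''=(2/h)\tan(\theta+\theta')$. Under the Fourier transform in $x_1$, the forms $\|Du\|^2$, $n[u]$ and $\|Eu\|^2$ have the symbols $2(1-\cos\xi)/h^2$, $(\sin\xi)/h$ and $(1+\cos\xi)/2$. The forms $q_{-\kappa_j,\kappa_\ell}/(1-\tan\theta\tan\theta')$ and $m-\kappa''n$ are therefore represented by

$$\frac2{h^2}\Big(1-\frac{\cos(\xi+\theta-\theta')}{\cos(\theta+\theta')}\Big)+V\qquad\text{and}\qquad\frac2{h^2}\Big(1-\frac{\cos(\xi-\theta-\theta')}{\cos(\theta+\theta')}\Big)+V,$$

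respectively. These differ only by a translation of $\xi$ by $2\theta$. The translation corresponds to multiplication by $e^{2i\theta x_1/h}$, which preserves both $V$ and the support of a mesh function. Thus $m-\kappa''n\le0$ on a space of dimension $j+\ell$, and (5.2) follows from the minimax principle.
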